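\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\oG}{\overline{\mathcal G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}\quad}

\title{Optimal iteration complexity for the commitment capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Arimoto-Blahut algorithm computes the commitment capacity
$\max_{P_X}H(X|Y)$ of a channel with $n$ inputs to accuracy $\epsilon$ in
$O(\epsilon^{-1}\log n)$ iterations. Each iteration accesses the channel through one
evaluation of a function $\Psi$. We determine how far this bound can be improved.
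For large $n$ and $n^{-1/12}\le\epsilon\le 1/144$, the optimal number of evaluations
for a deterministic algorithm is $\Theta(\epsilon^{-1/2}\log n)$.
The lower bound is proved on actual channels and extends to highly parallel algorithms.
The upper bound comes from a momentum method, which works for convex, entropy-smooth
objective functions that satisfy a maximum principle. No choice of acceleration
parameters bounded away from zero gives this rate in the original algorithm.
The same method approximates the $q\to p$ norm of a nonnegative matrix with $n$ columns,
for $1\le p\le q<\infty$ and relative error $\epsilon\le1/q$, with
$O((q\epsilon)^{-1/2}\log\frac{n}{q\epsilon})$ matrix-vector products.
\end{abstract}

\section{Introduction}
Many quantities in information theory are optimal values over distributions and are
computed by multiplicative updates. The oldest example is the Arimoto-Blahut algorithm for
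the channel capacity \cite{Arimoto,Blahut}. The paper \cite{RISB} extended it to objective
functions of the form $\cG(P)=\sum_xP(x)\Psi[P](x)$ and equipped it with an acceleration
parameter $\gamma$. Hayashi \cite{Hayashi} extended it further to a mixture family, so that
it includes the em algorithm. His new examples include the commitment capacity
$\max_{P_X}H(X|Y)$, which is the optimal rate of bit commitment over a noisy channel
\cite{WNI}. For $n$ inputs, his convergence theorem gives accuracy $\epsilon$ after
$O(\epsilon^{-1}\log n)$ iterations. He also tested $\gamma=0.95$ and $\gamma=0.9$
numerically, and observed a gain for one channel and none for another.

It is natural to ask how much any algorithm based on $\Psi$ can gain. Under the general
conditions of \cite{Hayashi}, the gain is at most logarithmic in high dimension.
Algorithms of this type are instances of mirror descent under relative smoothness
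\cite{HSF}, which cannot be accelerated in general \cite{DTAB}. Recently, Aguirre and
Ostrovskii \cite{AO} proved that deterministic methods need $\Omega(\epsilon^{-1})$
evaluations even when smoothness is measured by the Shannon entropy.
However, this result concerns the whole class of entropy-smooth functions, and it does not
decide the question for the commitment capacity.

In this paper, we answer that question up to a constant factor. For large $n$ and
$n^{-1/12}\le\epsilon\le1/144$, a deterministic algorithm needs
$\Omega(\epsilon^{-1/2}\log n)$ evaluations of $\Psi$, and this number suffices
(Theorem \ref{T-main}). For fixed $\eta\in(0,1]$ and $\epsilon\ge n^{-\eta/12}$, the same
order of rounds is needed even if each round makes $n^{1-\eta}$ evaluations
(Theorem \ref{T-low}). The original algorithm needs $\Omega(\epsilon^{-1}\log n)$
iterations on some channels whenever its acceleration parameters are bounded away from
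zero (Proposition \ref{P1}).

The order $\epsilon^{-1/2}\log n$ is familiar from the Lanczos method for symmetric
matrices \cite{KuWo}. Lower bounds for such eigenvalue problems were given in
\cite{SER,BN}, and the paper \cite{KW} treated rounds of noisy linear measurements.
These proofs rely on rotation-invariant random matrices, whose entries have both signs,
so they do not produce channels. Our adversary has to keep all transition probabilities
nonnegative while reproducing earlier answers exactly. It hides a birth-death chain behind
random labels, and repairs the answers by means of a reweighting lemma from \cite{CLMMPS}.

For the upper bound, we use a property of the commitment capacity that is absent from the
conditions of \cite{Hayashi}: its function $\Psi$ satisfies a maximum principle.
We show that this property is enough for acceleration (Theorem \ref{T-up}).
The argument also applies to the $q\to p$ norm of a nonnegative matrix with $q\ge p$,
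which is the target of Boyd's power method \cite{Boyd}. For relative error $\epsilon$,
Objois and Vladu \cite{OV} obtained an iteration count proportional to $(q\epsilon)^{-1}$,
up to logarithms. We reduce this factor to $(q\epsilon)^{-1/2}$ (Theorem \ref{T-norm}).

Section \ref{S2} introduces the conditions and the momentum algorithm.
Section \ref{S3} gives the upper and lower bounds for the commitment capacity.
Section \ref{S4} treats matrix norms, and Section \ref{S5} lists the questions left open.
The longer proofs are collected in the appendices.

\section{General setting}\label{S2}
\subsection{Algorithm without momentum}
Let $\cX$ be a set with $n\ge2$ elements, let $\mathcal P(\cX)$ be the set of distributions
on $\cX$ with full support, and let $P_0$ be the uniform distribution. We impose no linear
constraints. Logarithms are natural, and arithmetic on real numbers is exact.
Products, quotients and inequalities of vectors are entrywise, $P\wedge Q$ is the entrywise
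minimum, and $|P|:=\sum_xP(x)$.

Given a map $\Psi:\mathcal P(\cX)\to\mathbb R^{\cX}$, we follow \cite{Hayashi} and set
\begin{align}
\cG(P):=\ip{P}{\Psi[P]},\qquad D_\Psi(P\|Q):=\ip{P}{\Psi[P]-\Psi[Q]}.\label{defG}
\end{align}
We assume that $\cG$ extends continuously to all distributions. We write $\oG$ for its
minimum and $P_*$ for a minimizer, which may have zero entries.
Putting $\Psi[P]:=\Psi[P/|P|]$, we use \eqref{defG} for all positive vectors.
Then $\cG$ is homogeneous of degree one and extends continuously to nonnegative vectors.

We consider the following conditions for all $P,Q\in\mathcal P(\cX)$, where $D$ is the
Kullback-Leibler divergence and $\gamma>0$.
\begin{description}
\item[(C1)] $D_\Psi(P\|Q)\le\gamma D(P\|Q)$.
\item[(C2)] $D_\Psi(P\|Q)\ge0$.
\item[(C3)] If $x$ maximizes the ratio $P(x)/Q(x)$, then $\Psi[P](x)\ge\Psi[Q](x)$.
\end{description}
The first two are the global forms of (A1) and (A2) in \cite{Hayashi}.
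We call (C3) the maximum principle. By homogeneity, (C2) and (C3) hold for all positive
vectors once they hold for distributions.

The algorithm of \cite{RISB,Hayashi} is the iteration
\begin{align}
P^{(t+1)}\propto P^{(t)}\exp\bigl(-\Psi[P^{(t)}]/\gamma\bigr).\label{AB}
\end{align}
Under (C1) and (C2), with $P^{(1)}=P_0$, it satisfies
(\cite[Theorem 3.3]{RISB}, \cite[Theorem 2]{Hayashi})
\begin{align}
\cG(P^{(t+1)})-\oG\le\frac{\gamma\log n}{t}.\label{ABrate}
\end{align}

\subsection{Algorithm with momentum}
We fix a number $B\ge\gamma$ such that
\begin{align}
B\ge\cG(P_0)-b,\qquad b:=\min_x\Psi[P_0](x).\label{defB}
\end{align}
Algorithm \ref{A1} compares $\oG$ with a threshold $c$. It works with unnormalized vectors
whose entries never increase. The vector $m_t$ is the momentum, and
$\mathrm{clip}$ denotes the entrywise projection to the interval $[0,1/5]$.

\begin{algorithm}[ht]
\caption{Test of a threshold}\label{A1}
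\begin{algorithmic}
\STATE Input: $c\in\mathbb R$ and $\delta\in(0,\gamma]$. Start from $P_0$ and $m_0:=0$.
\FOR{$t=0,1,\ldots,\lceil 6\sqrt{\gamma/\delta}\,\log(nB^2/\delta^2)\rceil$}
\STATE If $\cG(P_t)\le(c+\delta)|P_t|$, output $P_t/|P_t|$ and stop.
\STATE $Q_t:=(1-m_t)P_t$,\quad $f_t:=\Psi[Q_t]-c$,\quad
 $u_t:=\mathrm{clip}\bigl(m_t+f_t/(2\gamma)\bigr)$.
\STATE $P_{t+1}:=(1-u_t)P_t$,\quad $m_{t+1}:=(1-u_t)u_t$.
\ENDFOR
\STATE Output ``failure''.
\end{algorithmic}
\end{algorithm}

The analysis uses (C1) only through the following condition along the trajectory.
\begin{description}
\item[(C1$'$)] Let $Z$ and $Q\le Q_t$ be positive vectors, and let $S\subset\cX$.
Suppose that $Z(x)=Q(x)$ for $x\notin S$. For $x\in S$, suppose that $Q(x)=Q_t(x)$ and that
$Z(x)$ lies between $Q_t(x)$ and $P_{t+1}(x)$. Then
\begin{align}
D_\Psi(Z\|Q)\le\frac58\gamma\sum_{x\in S}P_t(x)\bigl(u_t(x)-m_t(x)\bigr)^2.\label{local}
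\end{align}
\end{description}

\begin{lemma}\label{L1}
The condition (C1) implies (C1\/$'$).
\end{lemma}
\begin{proof}
For $a,a'>0$, Taylor's theorem gives
\begin{align}
a\log\frac a{a'}-a+a'\le\frac{(a-a')^2}{2\min(a,a')}.\label{taylor}
\end{align}
By homogeneity, (C1), and the inequality $\log s\ge1-1/s$, we have
\[
D_\Psi(Z\|Q)\le\gamma\Bigl(\ip{Z}{\log(Z/Q)}-|Z|\log\frac{|Z|}{|Q|}\Bigr)
\le\gamma\bigl(\ip{Z}{\log(Z/Q)}-|Z|+|Q|\bigr).
\]
On $S$, we have $|Z(x)-Q(x)|\le P_t(x)|u_t(x)-m_t(x)|$ and $Z\wedge Q\ge\frac45P_t$.
Hence \eqref{taylor} yields \eqref{local}.
\end{proof}

The test is justified by two opposite bounds on the total mass $|P_t|$.
Both assume (C1$'$), (C2) and (C3).

\begin{lemma}\label{L2}
If $\cG(P_i)\ge(c+\delta)|P_i|$ for $i=0,\ldots,t$, then
$|P_t|\le2\delta^{-1}(\cG(P_0)-c)\exp(-\frac t6\sqrt{\delta/\gamma})$.
\end{lemma}

\begin{lemma}\label{L3}
If $\oG\le c-\delta$, then $c-b\ge\delta$, and $|P_t|\ge\delta/(n(c-b))$ for every $t$.
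\end{lemma}

These lemmas are proved in Appendix \ref{AppA}. Algorithm \ref{A2} combines the tests.

\begin{algorithm}[ht]
\caption{Minimization of $\cG(P)$ with momentum}\label{A2}
\begin{algorithmic}
\STATE Input: $\epsilon>0$, $P\in\mathcal P(\cX)$, and numbers $h$ and $\Delta\le\gamma$ with
 $h-\Delta\le\oG\le\cG(P)\le h$.
\WHILE{$\Delta>\epsilon$}
\STATE Run Algorithm \ref{A1} with $c=h-\Delta/2$ and $\delta=\Delta/4$.
\STATE If it outputs a distribution, replace $P$ by that distribution and $h$ by $h-\Delta/4$.
\STATE In either case, replace $\Delta$ by $3\Delta/4$.
\ENDWHILE
\STATE Output $P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T-up}
Assume (C1), (C2) and (C3), and let $0<\epsilon\le\gamma$. Then $\lceil\log n\rceil$
iterations of \eqref{AB}, followed by Algorithm \ref{A2}, give a distribution $P$ with
$\cG(P)-\oG\le\epsilon$. The number of evaluations of $\Psi$ is
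\begin{align}
O\Bigl(\sqrt{\frac\gamma\epsilon}\,\log\frac{nB}{\epsilon}\Bigr),\label{count}
\end{align}
with an absolute implied constant.
\end{theorem}
\begin{proof}
By \eqref{ABrate}, the initial iterations provide a valid input with $h=\cG(P)$ and
$\Delta=\gamma$.

Suppose that Algorithm \ref{A1} fails although $\oG\le c-\delta$. Then $\cG(P_0)-c$ and
$c-b$ are positive and their sum is at most $B$. Lemmas \ref{L2} and \ref{L3} give
\[
\exp\Bigl(\frac t6\sqrt{\delta/\gamma}\Bigr)
\le\frac{2n(\cG(P_0)-c)(c-b)}{\delta^2}\le\frac{nB^2}{2\delta^2},
\]
which is false for the last index $t$. Thus a failure implies
$\oG>c-\delta=h-3\Delta/4$. A success gives a distribution with value at most
$c+\delta=h-\Delta/4$. In both cases, the relations $h-\Delta\le\oG\le\cG(P)\le h$ are
preserved, so the output has the claimed accuracy.

Each iteration of a test uses two evaluations. The values of $\delta$ decrease
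geometrically and exceed $\epsilon/4$. Summing the lengths of the tests gives \eqref{count}.
\end{proof}

\begin{remark}\label{R1}
Once Algorithm \ref{A2} has a valid input, the proof needs only (C2), (C3), and (C1$'$) for
the thresholds in the initial interval $[h-\Delta,h]$.
\end{remark}

\begin{remark}
A convex function that is $\gamma$-smooth relative to the entropy has the form
\eqref{defG} with (C1) and (C2); one takes as $\Psi$ the gradient of its homogeneous
extension. Hence the lower bound of \cite{AO} explains why a further condition such as (C3)
is needed. Evaluating $\Psi$ at an extrapolated point is Nesterov's idea \cite{Nesterov}.
Threshold tests with one-sided multiplicative updates go back to positive linear programming
\cite{LN}, and \cite{OV} used them with the monotonicity of the gradient of a matrix norm.
The new step is Lemma \ref{L3}, which controls the momentum by comparing $P_t$ with all
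multiples of $P_*$ at once.
\end{remark}

\section{Commitment capacity}\label{S3}
\subsection{Optimal number of evaluations}
Let $W$ be a channel from $\cX$ to a finite set. Its commitment capacity is
$C_c(W)=\max_PH(X|Y)$, where $X$ has distribution $P$. The function used in
\cite[Section 5.2]{Hayashi} is
\begin{align}
\Psi_W[P](x):=D(W_x\|W\cdot P)+\log P(x)
=\sum_yW(y|x)\log\frac{P(x)W(y|x)}{(W\cdot P)(y)},\label{PsiW}
\end{align}
where $W_x=W(\cdot|x)$ and $W\cdot P$ is the output distribution.
It gives $\cG(P)=-H(X|Y)$.

\begin{lemma}\label{L4}
The function $\Psi_W$ satisfies (C1) with $\gamma=1$, (C2) and (C3).
We may take $B=\max(1,\log n)$.
\end{lemma}
\begin{proof}
As observed in \cite{Hayashi}, $D_{\Psi_W}(P\|Q)=D(P\|Q)-D(W\cdot P\|W\cdot Q)$, which lies
between $0$ and $D(P\|Q)$. If $P\le aQ$ with equality at $x$, then
$W\cdot P\le a\,W\cdot Q$, and \eqref{PsiW} gives (C3).
Finally, $\cG(P_0)\le0$ and $\Psi_W[P_0]\ge-\log n$.
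\end{proof}

Let $N(n,\epsilon)$ be the least number of evaluations of $\Psi_W$ with which a
deterministic algorithm estimates $C_c(W)$ within $\epsilon$ for every channel with $n$
inputs. The algorithm chooses its evaluation points adaptively and may perform arbitrary
computations, but it has no other access to $W$.

\begin{theorem}\label{T-main}
For all $n\ge2$ and $0<\epsilon\le1$, we have
$N(n,\epsilon)=O(\epsilon^{-1/2}\log(n/\epsilon))$.
For all sufficiently large $n$ and $n^{-1/12}\le\epsilon\le1/144$, we have
\begin{align}
N(n,\epsilon)=\Theta\Bigl(\frac{\log n}{\sqrt\epsilon}\Bigr).
\end{align}
The implied constants are absolute.
\end{theorem}

The upper bound follows from Theorem \ref{T-up} and Lemma \ref{L4}.
The lower bound is derived in Section \ref{S3-3}.

\subsection{Effect of the acceleration parameter}
The next example shows that the iteration \eqref{AB} does not attain this order.

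\begin{proposition}\label{P1}
Let $r\ge k\ge1$ be integers and let $\epsilon=\frac12\log(1+1/k)$. Divide $\cX$ into one
block of size $k+1$ and $r$ blocks of size $k$, and let $W$ output the block containing its
input. Start \eqref{AB} from $P_0$ and use any parameters $\gamma_1,\ldots,\gamma_t>0$.
The error is then at most $\epsilon$ if and only if
\[
\sum_{i=1}^t\frac1{\gamma_i}\ge\frac{\log r}{2\epsilon}-1 .
\]
\end{proposition}
\begin{proof}
If $P$ is constant on blocks, $-\Psi_W[P](x)$ is the logarithm of the size of the block of
$x$. Hence all iterates are constant on blocks. Put $s=\sum_i1/\gamma_i$.
The final mass of the large block is $(1+1/k)^{s+1}/r$ times the total mass of the others.
Since $C_c(W)=\log(k+1)$, the error is $2\epsilon$ times the latter mass.
Thus the condition is $(1+1/k)^{s+1}\ge r$.
\end{proof}

Here $n\le3r^2$. Therefore, parameters bounded away from zero require
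$\Omega(\epsilon^{-1}\log n)$ iterations for large $n$, even if they are chosen adaptively.
A fixed $\gamma\le1/2$ is not an alternative. For the channel with a single output,
\eqref{AB} multiplies $\log(P(x)/P(x'))$ by $1-1/\gamma\le-1$, so it does not reach the
optimum from any nonuniform initial value.

\subsection{Lower bound for deterministic algorithms}\label{S3-3}
Let $\mathcal S_n$ be the set of symmetric nonnegative matrices $\mu$ on $\cX$ with zero
diagonal and row sums at most one. Let $\lambda(\mu)$ be the largest eigenvalue of $\mu$.
We define a channel $W_\mu$, whose outputs are subsets of $\cX$ of size one or two, by
\[
W_\mu(\{x,x'\}|x):=\mu_{xx'}\quad(x'\ne x),\qquad
W_\mu(\{x\}|x):=1-\sum_{x'}\mu_{xx'}.
\]
Then \eqref{PsiW} becomes
\begin{align}
\Psi_{W_\mu}[P](x)=\sum_{x'}\mu_{xx'}\log\frac{P(x)}{P(x)+P(x')}.\label{linear}
\end{align}
Hence one evaluation of $\Psi_{W_\mu}$ consists of $n$ linear functionals of $\mu$.

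\begin{lemma}\label{L5}
For the channel $W_\mu$ and any distribution $P$,
\[
H(X|Y)\le(\log2)\ip{\sqrt P}{\mu\sqrt P},
\]
with equality when $P$ is uniform on a subset. In particular,
$C_c(W_\mu)\le(\log2)\lambda(\mu)$.
\end{lemma}
\begin{proof}
We have $H(X|Y)=\sum_{\{x,x'\}}\mu_{xx'}\varphi(P(x),P(x'))$, where
$\varphi(a,a')=a\log\frac{a+a'}a+a'\log\frac{a+a'}{a'}$.
It suffices to use the known inequality $\varphi(a,a')\le2(\log2)\sqrt{aa'}$ \cite{Lin},
which is an equality when $a=a'$ or $aa'=0$. It follows from homogeneity, symmetry, and
\[
\frac{d}{dz}\varphi(e^z,e^{-z})
=2\sinh z\Bigl(\log(1+e^{-2z})-\frac{2z}{e^{2z}-1}\Bigr)\le0\qquad(z>0),
\]
where we used $\log(1+e^{-2z})\le e^{-2z}\le2z/(e^{2z}-1)$.
\end{proof}

We prove the lower bound in a model that is stronger than \eqref{linear}. In each round,
the algorithm chooses arbitrary linear functionals of $\mu$, depending on the earlier
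answers, and receives their exact values.

\begin{theorem}\label{T-low}
For each $\eta\in(0,1]$, there is $n_\eta$ such that the following holds for $n\ge n_\eta$
and $n^{-\eta/12}\le\epsilon\le1/144$. Suppose that a deterministic algorithm uses at most
$n^{2-\eta}$ linear functionals per round and at most
\[
\frac{\eta\log n}{250\sqrt\epsilon}
\]
rounds. Then there are $\mu,\mu'\in\mathcal S_n$ on which it receives identical answers and
which satisfy
\[
C_c(W_{\mu'})-C_c(W_\mu)>2\epsilon,\qquad\lambda(\mu')-\lambda(\mu)\ge4\epsilon.
\]
\end{theorem}

The proof is in Appendix \ref{AppB}. No estimate is within $\epsilon$ of both capacities, so
the case $\eta=1$ completes the proof of Theorem \ref{T-main}. For general $\eta$, the
theorem covers $n^{1-\eta}$ evaluations of $\Psi$ per round. Up to one round, it also covers
algorithms that output an $\epsilon$-optimal distribution, because $H(X|Y)$ at that
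distribution is one more linear functional of $\mu$.

\begin{remark}
Tridiagonal hard instances and adversaries that postpone their choices are classical
\cite{NY}. In the classical construction, the undiscovered directions are rotated away from
the queries, and such a rotation does not preserve $\mathcal S_n$. We use nested random
subsets of $\cX$ instead. Their sizes can shrink by the factor $e^{-12\sqrt\epsilon}$ for
$\Omega(\epsilon^{-1/2}\log n)$ rounds while remaining large, and this is the source of the
factor $\log n$.
\end{remark}

\section{Application to norms of nonnegative matrices}\label{S4}
Let $A$ be a nonnegative matrix with $n\ge2$ columns and with no zero row or column.
For $1\le p\le q<\infty$, we consider $\|A\|_{q\to p}:=\max_{z\neq0}\|Az\|_p/\|z\|_q$.
With the standard substitution $z=P^{1/q}$, we put
\begin{align}
F(P):=\|AP^{1/q}\|_p^q,\qquad g[P]:=\nabla F(P),\qquad\Psi:=-g.\label{defF}
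\end{align}
Euler's identity gives $\cG=-F$, so $-\oG=\|A\|_{q\to p}^q$.
The condition (C1) can fail here, because $g$ can be unbounded.
However, (C1$'$) holds, which leads to the following result.

\begin{theorem}\label{T-norm}
For $0<\epsilon\le1/q$, a deterministic algorithm finds $z\neq0$ with
$(1+\epsilon)\|Az\|_p\ge\|A\|_{q\to p}\|z\|_q$ in
\[
O\Bigl(\frac1{\sqrt{q\epsilon}}\log\frac n{q\epsilon}\Bigr)
\]
iterations. Each iteration uses $O(1)$ products with $A$ and $A^{\mathsf T}$, entrywise
operations, and sums.
\end{theorem}

The proof is in Appendix \ref{AppC}.

\begin{remark}
For $\epsilon\le1/(2q)$, the algorithm of \cite[Theorem 11]{OV} tests a given threshold in
$O(\frac1{q\epsilon}\log\frac n{q\epsilon})$ iterations of the same cost.
For $p=q=2$, large $n$ and $n^{-1/12}\le\epsilon\le1/144$, the number of products in
Theorem \ref{T-norm} has the optimal order among deterministic algorithms.
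This follows from Theorem \ref{T-low}, since $\|\mu\|_{2\to2}=\lambda(\mu)\le1$ and a
product with $\mu$ consists of $n$ linear functionals.
\end{remark}

\section{Conclusion}\label{S5}
For large $n$ and $n^{-1/12}\le\epsilon\le1/144$, the number of evaluations of $\Psi$ for
the commitment capacity can be reduced from order $\epsilon^{-1}\log n$ to order
$\epsilon^{-1/2}\log n$, and no deterministic algorithm reduces it further.
We have not optimized the constants or the exponent $1/12$.

Three directions remain. The first is the complexity for smaller $\epsilon$.
The second is the power of other computational models. Our adversary uses the determinism of
the algorithm, so the lower bound says nothing about randomized algorithms. It also does not
apply to algorithms that read the whole transition matrix.
The third is the extension of Theorem \ref{T-up} to a mixture family with linear constraints
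and to quantum states, where the entrywise minimum used in Lemma \ref{L3} is not available
in the same form.

\appendix
\section{Proofs of Lemmas \ref{L2} and \ref{L3}}\label{AppA}
We put $E(P):=\cG(P)-c|P|$, and write $u,m,f$ for $u_t,m_t,f_t$.
For positive vectors $Z,Z',Q$, the definition \eqref{defG} and (C2) give
\begin{align}
E(Z)=\ip{Z}{\Psi[Q]-c}+D_\Psi(Z\|Q),\qquad E(Z')\ge\ip{Z'}{\Psi[Q]-c}.\label{basic}
\end{align}
Since $u$ is the projection of $m+f/(2\gamma)$ to $[0,1/5]$, every $s\in[0,1/5]$ satisfies,
entrywise,
\begin{align}
(s-u)f\le2\gamma(u-m)(s-u)=\gamma\bigl[(m-s)^2-(u-s)^2-(u-m)^2\bigr].\label{proj}
\end{align}

\subsection{Proof of Lemma \ref{L2}}
\step{1}
We first show that all numbers $u,s\in[0,1/5]$ satisfy
\begin{align}
(1-u)(u-u^2-s)^2\le(1-s)(u-s)^2+s^3.\label{scalar}
\end{align}
If $u\le s$, put $v=s-u$. The left side is then at most
\[
(1-u)v^2+2vu^2+u^4=(1-s)v^2+v^3+2vu^2+u^4\le(1-s)v^2+(v+u)^3.
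\]
If $s\le u-u^2$, then $1-u\le1-s$ and $0\le u-u^2-s\le u-s$.
In the remaining case $u-u^2<s<u$, we have $u\le5s/4$, and the left side is at most
$u^4\le(5/4)^4s^4\le s^3$.

\step{2}
Put $s:=\frac15\sqrt{\delta/\gamma}$ and
\[
L_t:=(1-s)E(P_t)+\gamma\ip{P_t}{(m_t-s)^2}.
\]
We use \eqref{basic} with $Q=Q_t$, and (C1$'$) with $Z=P_{t+1}$ and $S=\cX$. This gives
\[
E(P_{t+1})-(1-s)E(P_t)\le\ip{P_t}{(s-u)f+\gamma(u-m)^2}.
\]
By \eqref{proj}, it follows that $E(P_{t+1})+\gamma\ip{P_t}{(u-s)^2}\le L_t$.
Now \eqref{scalar} yields
\begin{align}
L_{t+1}=(1-s)E(P_{t+1})+\gamma\ip{P_t}{(1-u)(u-u^2-s)^2}
\le(1-s)L_t+\gamma s^3|P_t|.\label{rec}
\end{align}

\step{3}
The assumption of the lemma gives $L_i\ge\frac45\delta|P_i|$ for $i\le t$.
Since $\gamma s^2=\delta/25$, we obtain $\gamma s^3|P_i|\le sL_i/20$.
Thus \eqref{rec} implies $L_{i+1}\le(1-\frac{19}{20}s)L_i$.
Also, $L_0\le E(P_0)+\delta/25\le\frac{26}{25}E(P_0)$. Therefore,
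\[
|P_t|\le\frac{5L_t}{4\delta}
\le\frac{13}{10}\,\frac{E(P_0)}\delta\exp\Bigl(-\frac{19t}{100}\sqrt{\delta/\gamma}\Bigr),
\]
which proves the lemma.\qed

\subsection{Proof of Lemma \ref{L3}}
By (C2) and continuity, $\oG\ge\ip{P_*}{\Psi[P_0]}\ge b$. Hence $c-b\ge\delta$.

\step{1}
We show that every nonnegative vector $R$ satisfies
\begin{align}
E(P_{t+1}\wedge R)-E(P_t\wedge R)\le{}&\ip{P_{t+1}\wedge R-P_t\wedge R}{f}\nonumber\\
&+\frac58\gamma\sum_{x:\,4P_t(x)\le5R(x)}P_t(x)(u(x)-m(x))^2.\label{trunc}
\end{align}
It suffices to treat positive $R$. Indeed, we can add a positive constant to $R$ and let it
tend to zero; the index set of the sum is eventually that of $R$.

Put $Z:=P_{t+1}\wedge R$ and $S:=\{x:\min(P_{t+1}(x),Q_t(x))\le R(x)\}$.
Define $Q:=Q_t$ on $S$ and $Q:=R$ outside $S$. Then $Q\le Q_t$.
Outside $S$, the three vectors $Z$, $Q$ and $P_t\wedge R$ all equal $R$.
On $S$, the value $Z(x)$ lies between $Q_t(x)$ and $P_{t+1}(x)$, and $4P_t(x)\le5R(x)$.
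Hence (C1$'$) bounds $D_\Psi(Z\|Q)$ by the last term of \eqref{trunc}.

Every $x\in S$ maximizes $Q(x)/Q_t(x)$, so (C3) gives $\Psi[Q]-c\ge f$ on $S$.
The vector $Z-P_t\wedge R$ is nonpositive and vanishes outside $S$. Thus
\[
\ip{Z-P_t\wedge R}{\Psi[Q]-c}\le\ip{Z-P_t\wedge R}{f}.
\]
Now \eqref{basic} with $Z'=P_t\wedge R$ gives \eqref{trunc}.

\step{2}
We average over the multiples of $P_*$. Define
\[
U_t:=\int_0^\infty\bigl[E(P_t\wedge rP_*)-E(rP_*)\bigr]\frac{2\,dr}{r^3},
\qquad w_t:=\frac{P_*^2}{P_t}.
\]
The bracket vanishes for small $r$ and is $O(r)$ for large $r$, so the integral converges.
Direct integration gives, entrywise,
\begin{align}
\int_0^\infty(rP_*-P_t)_+\frac{2\,dr}{r^3}=w_t,\qquad
P_t\int_0^\infty\mathbf 1[4P_t\le5rP_*]\frac{2\,dr}{r^3}=\frac{25}{16}w_t.\label{ints}
\end{align}
We have $E(P)\ge(\oG-c)|P|$ for every nonnegative $P$, with equality at $P=rP_*$.
Therefore, the bracket is at least $\delta|(rP_*-P_t)_+|$, and
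\begin{align}
U_t\ge\delta|w_t|.\label{Ulow}
\end{align}

To bound $U_0$, take a positive $R$ and put $Z=P_0\wedge R$.
Where $R(x)>P_0(x)$, (C3) gives $\Psi[Z](x)\ge\Psi[P_0](x)\ge b$.
Hence \eqref{basic} with $Q=Z$ gives
\[
E(Z)-E(R)\le\ip{(R-P_0)_+}{c-\Psi[Z]}\le(c-b)|(R-P_0)_+|.
\]
By continuity, the resulting bound also holds for $R=rP_*$. Thus
\begin{align}
U_0\le(c-b)|w_0|\le(c-b)n.\label{Uup}
\end{align}

\step{3}
We integrate \eqref{trunc} with $R=rP_*$. We use \eqref{ints}, the identity
$w_{t+1}=w_t/(1-u)$, and the bound $\frac58\cdot\frac{25}{16}\le1$. Then
\begin{align*}
U_{t+1}-U_t&\le\Bigl\langle w_t,\,-\frac{uf}{1-u}+\gamma(u-m)^2\Bigr\rangle
\le\gamma\Bigl\langle w_t,\,\frac{2u}{1-u}(m-u)+(m-u)^2\Bigr\rangle,
\end{align*}
where the second inequality is \eqref{proj} with $s=0$.

Let $\kappa(u):=-2u-2\log(1-u)$. This function is nonnegative on $[0,1)$, with
$\kappa(0)=0$, $\kappa'(u)=2u/(1-u)$ and $\kappa''\ge2$.
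Hence the last expression is at most $\gamma\ip{w_t}{\kappa(m)-\kappa(u)}$.
Convexity also gives $\kappa((1-u)u)\le(1-u)\kappa(u)$, that is,
$w_{t+1}\kappa(m_{t+1})\le w_t\kappa(u)$.
Therefore, $U_t+\gamma\ip{w_t}{\kappa(m_t)}$ is nonincreasing in $t$.

Since $m_0=0$, the bounds \eqref{Ulow} and \eqref{Uup} give $\delta|w_t|\le(c-b)n$.
The Cauchy-Schwarz inequality gives $1=|P_*|^2\le|P_t||w_t|$, which completes the proof.\qed

\section{Proof of Theorem \ref{T-low}}\label{AppB}
We use two published results.

\begin{lemma}[{\cite[Lemma 1]{CLMMPS}}]\label{L6}
Let $A$ be a real matrix with $d$ columns, and let $\alpha>0$. There is a diagonal matrix
$\tau$ with entries in $[0,1]$, of which at most $d/\alpha$ diagonal entries differ from
$1$, with the following property. All diagonal entries of the orthogonal projector onto the
column space of $\tau A$ are at most $\alpha$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.1]{Rio}}]\label{L7}
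For $r>2$, martingale differences $X_i$ in $L^r$ satisfy
$\|\sum_iX_i\|_r^2\le(r-1)\sum_i\|X_i\|_r^2$.
\end{lemma}

\step{1}
We fix the parameters
\[
\theta:=12\sqrt\epsilon\le1,\quad\rho:=e^{-\theta},\quad
T:=\Bigl\lfloor\frac{\eta\log n}{20\theta}\Bigr\rfloor-1,\quad
M:=\frac{\rho^{-(T+1)}}{1-\rho},\quad\alpha:=n^{-\eta/2}.
\]
Then $M\le2n^{\eta/20}/\theta$. Since $\epsilon\ge n^{-\eta/12}$, we have
\begin{align}
\sigma:=\frac{TM\sqrt\alpha\log n}{\epsilon}=O\bigl(n^{-\eta/30}\log^2n\bigr),\label{small}
\end{align}
uniformly in $\epsilon$. Below, $n$ is sufficiently large depending only on $\eta$.

The algorithm uses at most $T-1$ rounds. We prepend a round that asks for the $n$ row sums,
and add empty rounds so that there are exactly $T$. On answers that no element of
$\mathcal S_n$ could produce, we let the algorithm ask nothing further.

\step{2}
We construct kernels $K_1,\ldots,K_{T+1}$ on $\{0,1,2,\ldots\}$.
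Let $\ell$ have the distribution $\pi_j=(1-\rho)\rho^j$.
A kernel $K$ acts on $L^2(\pi)$ by $(Kv)(i)=\sum_jK(i,j)\pi_jv(j)$.
Let $\mathsf E_t$ be the conditional expectation given $\ell\wedge t$.
We call a level set of $\ell\wedge t$ a $t$-class. For $t\le T+1$, every $t$-class has
probability at least $1/M$.

Define
\[
K(j,j+1)=K(j+1,j):=\frac1{(1+\rho)\pi_j},
\]
and set the other entries to zero. Then $(K1)(i)=1$ for $i\ge1$, and $(K1)(0)<1$.
In the orthonormal basis of point masses, $K$ is tridiagonal with zero diagonal and
off-diagonal entries $\sqrt\rho/(1+\rho)$. Hence
\begin{align}
\|K\|\le\frac1{\cosh(\theta/2)}\le1-\frac{\theta^2}9=1-16\epsilon.\label{Knorm}
\end{align}
Let $K'$ be obtained from $K$ by replacing the edge between $T$ and $T+1$ with two loops:
\[
K'(T,T+1)=K'(T+1,T):=0,\qquad
K'(j,j):=\frac{\pi_T\pi_{T+1}K(T,T+1)}{\pi_j^2}\quad(j=T,T+1).
\]
Then $K'1=K1$. We set
\[
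K_t:=\mathsf E_tK\mathsf E_t\quad(1\le t\le T),\qquad
K_{T+1}:=\mathsf E_{T+1}K'\mathsf E_{T+1}.
\]
Each $K_t$ is symmetric and nonnegative, is constant on products of $t$-classes, and
satisfies $K_t1\le1$. Hence $0\le K_t\le M$.
The values of $K_1$ are $0$, $1/(1+\rho)$ and $2/(1+\rho)$, so $K_1\le3/2$.
The kernel $K'$ has no edge leaving $\{j\ge T+1\}$, so
\begin{align}
K_{T+1}(i,j)=\rho^{-(T+1)}\qquad(i,j\ge T+1).\label{trap}
\end{align}

For $1\le t\le T$, the difference $\Lambda_t:=K_{t+1}-K_t$ satisfies
\begin{align}
\mathbb E\bigl[\Lambda_t(i,\ell)\,\big|\,\ell\wedge(t-1)\bigr]=0\qquad\text{for every }i.
\label{degen}
\end{align}
To see this, let $v$ be constant on $\{j\ge t-1\}$. Then $Kv$ is constant on $\{i\ge t\}$,
because $K$ moves by one step and $K1=1$ there. Also $K'v=Kv$, because $v(T)=v(T+1)$.
Hence $K_tv=Kv=K_{t+1}v$, which is \eqref{degen}.

\step{3}
We define the adversary. Give the inputs independent labels $\ell_x$ with distribution
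$\pi$, and let $\mathcal F_t$ be the $\sigma$-field generated by all $\ell_x\wedge t$.
Let $\hat K_t$ be the $n\times n$ matrix with entries $K_t(\ell_x,\ell_{x'})$.
We identify symmetric matrices with zero diagonal with vectors indexed by the pairs
$y=\{x,x'\}$, and write $\hat K_t(y)$ for an off-diagonal entry of $\hat K_t$.

Start from $\nu_1(y):=\hat K_1(y)+\epsilon$ and $\mathcal Z_0:=\emptyset$.
In round $t=1,\ldots,T$, the adversary answers according to $\mu_t:=\nu_t/(2n)$.
It then defines $\nu_{t+1}$ as follows.
Let the columns of $A_t$ be all functionals asked in rounds $1,\ldots,t$.
Apply Lemma \ref{L6} to obtain $\tau_t$, and let $\Pi_t$ be the projector onto the column
space of $\tau_tA_t$. Put
\begin{align*}
\mathcal Z_t&:=\mathcal Z_{t-1}\cup\{y:\tau_t(y,y)\ne1\},\\
\xi_t(y)&:=\mathbf 1[y\notin\mathcal Z_t]\,\bigl(\hat K_{t+1}(y)-\hat K_t(y)\bigr),\\
\nu_{t+1}&:=\nu_t+\xi_t-\tau_t\Pi_t\xi_t .
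\end{align*}
Since $\xi_t=\tau_t\xi_t$, we have
\[
A_t^{\mathsf T}(\nu_{t+1}-\nu_t)=(\tau_tA_t)^{\mathsf T}(I-\Pi_t)\xi_t=0.
\]
Thus $\mu:=\mu_T$ and $\mu':=\mu_{T+1}=\nu_{T+1}/(2n)$ both reproduce all $T$ rounds of
answers. Moreover,
\begin{align}
|\mathcal Z_T|\le T^2n^{2-\eta}/\alpha=T^2n^2\alpha.\label{frozen}
\end{align}
We choose $\tau_t$ as a fixed function of $A_t$. The algorithm is deterministic, so
induction shows that $\nu_t$ is $\mathcal F_t$-measurable, while $A_t$, $\tau_t$, $\Pi_t$
and $\mathcal Z_t$ are $\mathcal F_{t-1}$-measurable.

\step{4}
We show that the corrections $\tau_t\Pi_t\xi_t$ are small. Fix $t$ and $y$, order $\cX$,
and condition on $\mathcal F_{t-1}$. The labels remain independent, and
\[
(\Pi_t\xi_t)(y)=\sum_x\sum_{x'<x}a_{xx'}\Lambda_t(\ell_x,\ell_{x'})
\]
with fixed coefficients. They satisfy
$\sum a_{xx'}^2\le\sum_{y'}\Pi_t(y,y')^2=\Pi_t(y,y)\le\alpha$.
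By \eqref{degen} and symmetry, the inner sums are martingale differences in $x$.
Given $\ell_x$, the terms of the inner sum are independent and centered.
Since $|\Lambda_t|\le M$, two applications of Lemma \ref{L7} give
\[
\|(\Pi_t\xi_t)(y)\|_r\le rM\sqrt\alpha .
\]
Take $r=4\log n$. By Markov's inequality, $|(\Pi_t\xi_t)(y)|$ exceeds
$3rM\sqrt\alpha=12\sigma\epsilon/T$ with probability at most $n^{-4}$.
There are at most $n^3$ pairs $(t,y)$. By \eqref{small}, with probability at least $1-1/n$,
\begin{align}
|(\Pi_t\xi_t)(y)|\le\epsilon/T\qquad\text{for all }t\text{ and }y.\label{good}
\end{align}

Next, consider the empirical frequencies of the $(T+1)$-classes among the labels.
By Chebyshev's inequality, all of them are within a factor $1\pm\epsilon$ of the
corresponding probabilities, except with probability at most
$(T+2)M/(n\epsilon^2)=o(1)$. We fix labels for which this property and \eqref{good} hold.
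The frequencies of the $T$-classes then have the same property.

\step{5}
We verify that $\mu,\mu'\in\mathcal S_n$. Let $t\le T+1$.
For each pair $y$, the sum $\hat K_1(y)+\sum_{i<t}\xi_i(y)$ telescopes to $\hat K_j(y)$ for
some $j\le t$, and $j=t$ if $y\notin\mathcal Z_T$.
By \eqref{good}, the corrections sum to at most $\epsilon$ in absolute value. Hence
\begin{align}
0\le\nu_t(y)-\hat K_j(y)\le2\epsilon.\label{close}
\end{align}
In particular, $\nu_t\ge0$. The row sums were asked in the first round, so they equal those
of $\nu_1$, which are at most $(3/2+\epsilon)n\le2n$. Therefore, $\mu_t\in\mathcal S_n$.

We bound the operator norm by the Frobenius norm, treating the diagonal and the pairs in
$\mathcal Z_T$ separately. By \eqref{close}, \eqref{frozen} and \eqref{small},
\begin{align}
\|\nu_t-\hat K_t\|\le2\epsilon n+M\sqrt{2|\mathcal Z_T|+n}
\le2\epsilon n+\sqrt3\,MTn\sqrt\alpha\le3\epsilon n.\label{op}
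\end{align}

\step{6}
We compare $\mu$ and $\mu'$. Let $\hat\pi_0,\ldots,\hat\pi_T$ be the empirical frequencies
of the $T$-classes. The norm of $\hat K_T/n$ equals the norm of the matrix
$(\sqrt{\hat\pi_i}K_T(i,j)\sqrt{\hat\pi_j})_{i,j=0}^T$.
It is therefore at most $(1+\epsilon)\|K_T\|$, which is at most $1-15\epsilon$ by
\eqref{Knorm}. Now \eqref{op} and Lemma \ref{L5} give
\[
\lambda(\mu)\le\tfrac12(1-12\epsilon),\qquad C_c(W_\mu)\le\tfrac{\log2}2(1-12\epsilon).
\]
Let $P$ be uniform on $V:=\{x:\ell_x\ge T+1\}$. By \eqref{trap},
$\ip{\sqrt P}{\hat K_{T+1}\sqrt P}=|V|\rho^{-(T+1)}\ge(1-\epsilon)n$.
Hence \eqref{op} and the equality case of Lemma \ref{L5} give
\[
\lambda(\mu')\ge\tfrac12(1-4\epsilon),\qquad C_c(W_{\mu'})\ge\tfrac{\log2}2(1-4\epsilon).
\]
The two gaps are at least $4\epsilon$ and $4\epsilon\log2>2\epsilon$, respectively.\qed

\section{Proof of Theorem \ref{T-norm}}\label{AppC}
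\step{1}
We check (C2) and (C3) for \eqref{defF}. We can write $F=(\sum_ia_i^{p/q})^{q/p}$ with
$a_i=(\sum_xA_{ix}P(x)^{1/q})^q$. Both expressions are power sums with exponent at most one,
and so are concave and nondecreasing. Hence $F$ is concave, which gives (C2).

With $z=P^{1/q}$, the map
\[
\Phi[P]:=P\,g[P]=\|Az\|_p^{q-p}\;z\;A^{\mathsf T}(Az)^{p-1}
\]
is order-preserving and homogeneous of degree one. Consequently,
\begin{align}
g[P](x)\le\frac{\max_{x'}P(x')/Q(x')}{P(x)/Q(x)}\,g[Q](x),\label{gstab}
\end{align}
which gives (C3).

The function $v\mapsto F(e^v)$ is also convex, because $A\ge0$ and the norm is convex and
monotone. Thus $F(Z)\ge\ip{Q}{g[Q]}+\ip{Q\,g[Q]}{\log(Z/Q)}$.
Together with \eqref{taylor}, this gives
\begin{align}
D_\Psi(Z\|Q)=\ip{Z}{g[Q]}-F(Z)
\le\sum_xg[Q](x)\frac{(Z(x)-Q(x))^2}{2\min(Z(x),Q(x))}.\label{Fsmooth}
\end{align}

\step{2}
We prepare the input of Algorithm \ref{A2}. Put $F_*:=F(P_*)$.
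The map $\Phi$ extends continuously to nonnegative vectors, and the Lagrange condition on
the support of $P_*$ gives $\Phi[P_*]=F_*P_*$.
Since $P_0\ge P_*/n$, the iterates satisfy $|\Phi^t[P_0]|\ge F_*^t/n$.
Also, $|\Phi[P]|=|P|F(P/|P|)$. Hence the product of the values of $F$ at the first $t$
normalized iterates is at least $F_*^t/n$.

Taking $t=\lceil\log n\rceil$, we find $P\in\mathcal P(\cX)$ with $F(P)\ge F_*/3$.
Rescale $A$ so that $F(P)=1$. Then $h=-1$ and $\Delta=2$ form a valid input, and all
thresholds lie in $[-3,-1]$. We choose $\gamma=30$ and $B=15n$.
The condition \eqref{defB} holds because $\max_xg[P_0](x)\le nF(P_0)\le3n$.

\step{3}
We check (C1$'$). If $u_i(x)>0$, the definition of $u_i$ gives
\[
g[Q_i](x)<-c+2\gamma m_i(x)\le15.
\]
If $m_t(x)>0$, then $u_{t-1}(x)>0$. All entries of $Q_t/Q_{t-1}$ lie in $[16/25,5/4]$, so
\eqref{gstab} gives $g[Q_t](x)\le\frac{125}{64}\cdot15<\gamma$.
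Thus $g[Q_t](x)\le\gamma$ whenever $u_t(x)>0$ or $m_t(x)>0$.

Now take $Z,Q,S$ as in (C1$'$). If $Z(x)\ne Q(x)$, then $x\in S$ and $u_t(x)\ne m_t(x)$.
By (C3), we obtain $g[Q](x)\le g[Q_t](x)\le\gamma$.
Hence \eqref{Fsmooth} yields \eqref{local}, as in the proof of Lemma \ref{L1}.

\step{4}
We run Algorithm \ref{A2} with accuracy $q\epsilon\le1$. By Remark \ref{R1}, it uses
$O((q\epsilon)^{-1/2}\log\frac n{q\epsilon})$ evaluations of $g$.
Its output satisfies $F(P)\ge1$ and $F_*\le F(P)+q\epsilon$.
Hence $F_*\le(1+\epsilon)^qF(P)$, and $z=P^{1/q}$ has the required property.\qed

\end{document}
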